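# Lower and Upper Bounds for Distributed Matching in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the locality of approximate matching and vertex cover depends on the geometry of the network. The network is known to the nodes, and the problem is posed on an unknown subgraph. On the $d$-dimensional mesh with diagonals, the best ratio achievable in $k$ rounds for the fractional problems is $\exp(\Theta(d/k^2))$, provided that $k\le\sqrt d$ and the side length is at least $2k+5$. As a consequence, reaching a sufficiently large constant ratio on meshes with at most $n$ nodes takes $\Theta(\sqrt{\log n/\log\log n})$ rounds. The lower bound of Kuhn, Moscibroda and Wattenhofer thus survives preprocessing, needs no high girth, and is exact on meshes. Our main algorithm works in every network whose hop distances agree, up to constants, with an arbitrary $d$-dimensional norm. It approximates both fractional problems within $1+\varepsilon$ in $\mathrm O((d\log d)^{2/3}/\varepsilon^2)$ rounds, independently of the size and the degree of the network. In the same setting, network decomposition gives $\mathrm O(d)$ rounds, and general packing LPs can require $\Omega(d)$ rounds.

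## 1 Introduction

How far a node has to look in order to contribute to a good global solution is among the oldest questions of distributed computing. For packing and covering, Kuhn, Moscibroda and Wattenhofer [13] gave two answers with different exponents. In $k$ rounds, maximum matching cannot be approximated better than $n^{\Omega(1/k^2)}/k$, while every packing or covering LP can be approximated within $n^{\mathrm O(1/k)}$. For constant ratios, this leaves a gap between roughly $\sqrt{\log n}$ and $\log n$ rounds. For matching, it has since been narrowed only by factors of $\log\log n$.

The gap concerns networks with large degrees and many short cycles. The lower bound relies on high girth and does not apply to them. The upper bound cuts the network into clusters and treats matching like any other LP. It is therefore unclear whether short cycles make matching easy, and whether clustering is the best way to exploit them.

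In this paper we address both questions for networks with a geometric structure. We work in the *supported* model, in which the communication network is known in advance and the instance is an unknown subgraph of it.

We begin with meshes, which appear in [13] among the familiar graphs that make approximate matching look easy. In high dimension they are as hard as any known instance. On the $d$-dimensional mesh with diagonals, the optimal $k$-round ratio for fractional matching and fractional vertex cover is $\exp(\Theta(d/k^2))$, as long as $k\le\sqrt d$ and the side length is at least $2k+5$. The worst-case time for a sufficiently large constant ratio on meshes with at most $n$ nodes is therefore $\Theta(\sqrt{\log n/\log\log n})$. To our knowledge, a lower bound of this order for approximate matching was not known in the supported model. Its proof takes less than a page.

Our main result concerns arbitrary norms. Suppose that the nodes have positions in a $d$-dimensional normed space, and that hop distances and geometric distances agree up to constants. We give a deterministic algorithm which approximates the two fractional problems within $\exp(\mathrm O(1+d\log d/k^{3/2}))$ in $\mathrm O(k)$ rounds, and within $1+\varepsilon$ in $\mathrm O((d\log d)^{2/3}/\varepsilon^2)$ rounds. The latter yields a $(2+\varepsilon)$-approximate weighted vertex cover and a constant approximation of maximum matching in expectation. No such result is possible for general packing LPs, which need $\Omega(d)$ rounds already on meshes.

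The algorithm is based on an object that we call a *sliding cover*. Like an ordinary cover, it consists of overlapping clusters which compete for the capacities of the nodes. Each iteration of such a competition normally costs time proportional to the cluster diameter. In a sliding cover, a cluster competes only with a few slightly displaced copies of itself. The diameter is then paid only once, so that it is added to the number of iterations instead of being multiplied by it.

We do not close the gap for general graphs. Our improved upper bounds need the geometric assumption, and in the standard model our lower bound is not stronger than that of [13].

Sections 2 and 3 review earlier work and fix the model. Section 4 contains the lower bound. Section 5 introduces sliding covers and settles the trade-off on meshes, and Section 6 treats arbitrary norms. Section 7 concludes with open questions.

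## 2 Related Work

The lower bounds of [13] appear in final form in [14], and Coupette and Lenzen [7] simplified the proof. Both versions use cluster trees of high girth. In terms of the maximum degree $\Delta$, the bound $\Omega(\log\Delta/\log\log\Delta)$ is matched by algorithms for vertex cover [5] and matching [4]. Khoury and Schild [11] proved an $\Omega(\sqrt{\log n})$ bound for maximal matching, which does not extend to approximations.

In terms of $n$, the fastest known constant approximation is due to Davies-Peck [8] and takes $\mathrm O(\log n/(\log\log n)^2)$ rounds. This is the work closest to our Section 5. There, too, nodes divide their capacity among clusters and adjust the shares multiplicatively. Each adjustment takes time proportional to the cluster radius, and this is the cost that sliding covers remove. Our analysis of the shares is the standard one for multiplicative weights [2].

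The supported model was introduced by Schmid and Suomela [21]. Lower bounds in this model are known for approximating independent sets [10] and for many locally checkable problems, including maximal matching [3].

Local algorithms for geometric networks usually treat the dimension as a constant, see for example [15]. For growing dimension, one can apply the method of [13], which averages optimal solutions over the clusters of a random decomposition [17]. For matching, its quality is governed by the probability that an edge is cut. With clusters of diameter $r$, the optimal cut probability per unit length is $\mathrm O(d/r)$ in every norm. It is $\Theta(d/r)$ in $\ell_1^d$ and $\Theta(\sqrt d/r)$ in $\ell_p^d$ for $p\ge2$, by results of Charikar et al. [6] and Naor [18]. Naor also connects this quantity with special positions of convex bodies, a tool that we use in Section 6.

The square root for $\ell_\infty$ is the phenomenon behind Raz's counterexample to strong parallel repetition [20] and the spherical cubes of [12, 1]. Our upper bound for meshes uses the sine weights of the latter works. Our lower bound shows that no distributed algorithm does substantially better.

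## 3 Model

The network is a connected graph $H=(V,F)$ which is known to all nodes. An *instance* consists of a subgraph $G=(V,E)$, $E\subseteq F$, and node weights $b_v>0$. Initially, a node knows its own weight and which of its incident edges belong to $E$. Communication proceeds in synchronous rounds over the edges of $H$, with no limit on message size or local computation. After $k$ rounds, the *view* of a node consists of the inputs of all nodes within $k$ hops. Lower bounds in this model also hold in the standard model, where only the edges of $G$ can be used.

Fractional maximum matching and fractional minimum vertex cover are the dual programs

$$
\max\ \sum_{e\in E}y_e\quad\text{subject to}\quad \sum_{e\ni v}y_e\le b_v\ \ \forall v\in V,\qquad y\ge0, \tag{FMM}
$$

$$
\min\ \sum_{v\in V}b_vx_v\quad\text{subject to}\quad x_u+x_v\ge1\ \ \forall \{u,v\}\in E,\qquad x\ge0. \tag{FMVC}
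$$

Their common optimum is $OPT(G)$. Node $v$ outputs $x_v$, or the values $y_e$ of its edges. The integral problems are maximum matching (MM, with all $b_v=1$) and minimum weight vertex cover (MVC). An algorithm has *ratio* $\alpha$ if its output is always feasible and its expected value is within a factor $\alpha$ of the optimum on every instance.

Standard rounding turns a fractional ratio $\alpha$ into an integral one. The nodes with $x_v\ge1/2$ form a vertex cover of ratio $2\alpha$. For MM, mark each edge independently with probability $y_e/4$ and keep the marked edges that have no marked neighbor. Edge $e$ is kept with probability at least $y_e/8$, which gives ratio $8\alpha$ in $\mathrm O(1)$ further rounds.

The *mesh* $M_{h,d}$ has node set $\{0,\dots,h-1\}^d$. Two distinct nodes are adjacent if they differ by at most 1 in every coordinate. It is a special case of the following notion.

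**Definition 3.1.** *Let $\|\cdot\|$ be a norm on $\mathbb R^d$, $d\ge2$. The network $H$ is **geometric with stretch** $\kappa\ge1$ if there are positions $p:V\to\mathbb R^d$ such that*

1. *$\|p(u)-p(v)\|\le1$ for all $\{u,v\}\in F$, and*
2. *$\mathrm{dist}_H(u,v)\le\kappa\,(1+\|p(u)-p(v)\|)$ for all $u,v\in V$.*

Meshes are geometric with stretch 1 in $\ell_\infty^d$. All powers of the ordinary grid are geometric with stretch 1 in $\ell_1^d$. Many nodes may share a position, so the degree is not bounded in terms of $d$.

## 4 Lower Bound

### 4.1 Overview

We construct two distributions of unweighted bipartite subgraphs of the mesh. One side of the bipartition is fixed. The other side is a box, and each of its $2d$ faces is either present or absent. In the first distribution, exactly one of every two opposite faces is present, and there is a perfect matching. In the second, opposite faces are present together or absent together, and the two sides typically have very different sizes. No node can see two opposite faces, so no node can tell the distributions apart.

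### 4.2 The Two Distributions

Let $k\ge1$, $m:=k+2$ and $h\ge2m+1$. For bit vectors $a,a'\in\{0,1\}^d$, let $D_i$ consist of the numbers $2,4,\dots,2m-2$, together with $0$ if $a_i=1$ and with $2m$ if $a'_i=1$. Define

$$
S_0:=D_1\times\dots\times D_d,\qquad S_1:=\{1,3,\dots,2m-1\}^d .
$$

The graph $G(a,a')$ consists of all edges of $M_{h,d}$ between $S_0$ and $S_1$. All other nodes are isolated, and all weights are 1. Since the graph is bipartite, the optima of MM and MVC both equal $OPT$.

**Definition 4.1.** *Let $a$ be uniformly random in $\{0,1\}^d$. Then $\mathcal P$ is the distribution of $G(a,\mathbf 1-a)$, and $\mathcal Q$ is the distribution of $G(a,a)$.*

**Lemma 4.1.** *Under $\mathcal P$ we always have $OPT=m^d$. Under $\mathcal Q$ we have $\mathrm E[OPT]\le m^d\exp(-d/(8m^2))$.*

*Proof.* Under $\mathcal P$, the set $D_i$ is $\{1,3,\dots,2m-1\}$ shifted by $1-2a_i$. Translation by the vector $\mathbf 1-2a$ therefore matches $S_1$ perfectly to $S_0$.

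Under $\mathcal Q$, the sizes $|D_i|$ are independent and uniform in $\{m-1,m+1\}$. Both sides are vertex covers, so $OPT\le\sqrt{|S_0||S_1|}$ and

$$
\mathrm E[OPT]\le m^d\left(\frac{\sqrt{1+1/m}+\sqrt{1-1/m}}2\right)^d .
$$

The square of the term in parentheses is $\big(1+\sqrt{1-1/m^2}\big)/2\le1-1/(4m^2)\le\exp(-1/(4m^2))$. □

### 4.3 Equality of Views

**Lemma 4.2.** *For every node $v$ of the mesh, the view of $v$ after $k$ rounds has the same distribution under $\mathcal P$ and $\mathcal Q$.*

*Proof.* The view is determined by which nodes within distance $k+1$ of $v$ belong to $S_0$. The $i$th coordinates of these nodes lie in $[v_i-k-1,\,v_i+k+1]$. As $2k+2<2m$, this interval does not contain both $0$ and $2m$. Hence, depending only on $v$, we can select one of the bits $a_i,a'_i$ for each $i$ such that the view is a fixed function of the selected bits. Under both distributions, these $d$ bits are independent and uniform. □

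### 4.4 Analysis

**Theorem 4.3.** *Let $k\ge1$ and $h\ge2k+5$. On $M_{h,d}$, every $k$-round algorithm for FMM, FMVC, MM or MVC has ratio at least*

$$
\exp\left(\frac d{8(k+2)^2}\right),
$$

*even with unit weights and shared randomness.*

*Proof.* The objective value is a sum of one term per node, namely $x_v$ or $\frac12\sum_{e\ni v}y_e$. Each term is a function of the view of $v$ and of the random bits, which are independent of the instance. By Lemma 4.2, the expected objective value is the same number $A$ under $\mathcal P$ and $\mathcal Q$.

Let $\alpha$ be the ratio. For matching, the guarantee under $\mathcal P$ and feasibility under $\mathcal Q$ give $m^d/\alpha\le A\le\mathrm E_{\mathcal Q}[OPT]$. For vertex cover, feasibility under $\mathcal P$ and the guarantee under $\mathcal Q$ give $m^d\le A\le\alpha\,\mathrm E_{\mathcal Q}[OPT]$. In both cases the claim follows from Lemma 4.1. □

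**Corollary 4.4.** *For every constant $\alpha>1$, ratio $\alpha$ for any of the four problems requires $\Omega(\sqrt{\log n/\log\log n})$ rounds on some mesh with at most $n$ nodes.*

*Proof.* With $d=\lfloor8(k+2)^2\ln\alpha\rfloor+1$ and $h=2k+5$, Theorem 4.3 rules out $k$ rounds. The mesh has $\exp(\mathrm O(k^2\log k))$ nodes. Take the largest $k$ for which it has at most $n$ nodes. □

**Remark 1:** The square in Theorem 4.3 is specific to matching. Let $J_i$ consist of $1,2,\dots,2m-1$, together with $0$ if $a_i=1$ and with $2m$ if $a'_i=1$. Mark the nodes of $J_1\times\dots\times J_d$. Consider the packing LP which maximizes the total value of the marked nodes, subject to a total of at most 1 on each unit cube $v+\{0,1\}^d$. Its optimum is $\prod_i\lceil|J_i|/2\rceil$, since that many unit cubes cover the box and taking every second point in each coordinate attains this value. The expected optimum is $m^d$ if $a'=\mathbf 1-a$, and $(m+\frac12)^d$ if $a'=a$. The argument above now gives ratio at least $(1+\frac1{2m})^d$. On meshes of side length at least $d$, a constant ratio for this LP therefore needs $\Omega(d)$ rounds.

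## 5 Local Matching with Sliding Covers

We now describe the algorithm behind all our upper bounds. Each node divides itself among several *cells*. An edge need not lie inside a cell. It may also connect two neighboring cells, provided that cells have few neighbors and that a walk from cell to cell moves slowly through the network.

**Definition 5.1.** *An $(R,\sigma,N,\theta)$-**sliding cover** of $H$ consists of an undirected graph $\Gamma$, whose vertices are called cells, and of non-negative weights $w_v(c)$ and $\pi_e(c,c')$ with the following properties.*

*(I) Every cell is its own neighbor and has at most $N$ neighbors in total.*

*(II) For each node $v$, the function $w_v$ has finite support and $\sum_cw_v(c)\le1$.*

*(III) For each edge $e=(u,v)$ of $H$, oriented in a fixed way, $\pi_e$ is supported on pairs of neighboring cells, and*

$$
\sum_{c'}\pi_e(c,c')\le w_u(c),\qquad \sum_{c}\pi_e(c,c')\le w_v(c'),\qquad \sum_{c,c'}\pi_e(c,c')\ge\theta>0 .
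$$

*(IV) If $w_u(c)>0$, $w_v(c')>0$, and $c,c'$ are joined by a walk of length $j$ in $\Gamma$, then $\mathrm{dist}_H(u,v)\le R+\sigma j$.*

Given an instance $G$, we form the *split graph* $\tilde G$. It has a node $z=(v,c)$ of weight $\tilde b_z:=b_vw_v(c)$ whenever $w_v(c)>0$. For each $e=(u,v)\in E$ and each pair with $\pi_e(c,c')>0$, it has a *copy* of $e$ joining $(u,c)$ and $(v,c')$.

A *block* is an unordered pair $B=\{c,c'\}$ of neighboring cells, possibly equal. It owns the edges of $\tilde G$ between these cells. For $z=(v,c)$, let $\mathcal B_z$ be the set of blocks containing $c$, so that $1\le|\mathcal B_z|\le N$.

Algorithm 1 takes an integer $I\ge1$ and a number $0<\gamma<1/2$. We assume $N\ge2$ and set $\beta:=N^{1/(\gamma I)}$. Each node of $\tilde G$ offers a share of its weight to each of its blocks, and it increases the shares of those blocks in which it is a bottleneck. We write $(t)_+$ for $\max\{t,0\}$.

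**Algorithm 1** Sliding-Cover-Algorithm

1. $X_z(B):=0$ for all nodes $z$ of $\tilde G$ and all $B\in\mathcal B_z$;
2. **for** $t:=1$ to $I$ **do**
3. $\quad q^t_z(B):=\beta^{X_z(B)}\big/\sum_{B'\in\mathcal B_z}\beta^{X_z(B')}$;
4. $\quad$ each block $B$ solves FMM and FMVC exactly on its own edges, with node weights $\tilde b_z\,q^t_z(B)$; call the solutions $y^t_{\tilde e}$ and $x^t_z(B)$;
5. $\quad X_z(B):=X_z(B)+x^t_z(B)$;
6. **end for**
7. $y_e:=\frac1I\sum_{t=1}^I\sum_{\tilde e\text{ copy of }e}y^t_{\tilde e}$;
8. $\tilde x_z:=\big(\max_{B\in\mathcal B_z}X_z(B)-\gamma I\big)_+\big/\big((1-2\gamma)I\big)$;
9. $x_v:=\frac1\theta\sum_cw_v(c)\,\tilde x_{(v,c)}$;

Ties in line 4 are broken by a fixed rule. All weights in that line are positive, so optimality implies $0\le x^t_z(B)\le1$.

**Lemma 5.1.** *The outputs $y$ and $x$ are feasible for FMM and FMVC on $G$.*

*Proof.* In each iteration, the total value of the edges at $z=(v,c)$ is at most $\sum_B\tilde b_zq^t_z(B)=b_vw_v(c)$. Summing over $c$ and averaging over $t$ shows, by (II), that $y$ is feasible.

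Let $\{z,z'\}$ be an edge of $\tilde G$ owned by $B$. It is covered in each iteration, so $X_z(B)+X_{z'}(B)\ge I$ at the end. Hence $\tilde x_z+\tilde x_{z'}\ge1$. For $e=(u,v)\in E$, property (III) now gives

$$
x_u+x_v\ \ge\ \frac1\theta\sum_{c,c'}\pi_e(c,c')\big(\tilde x_{(u,c)}+\tilde x_{(v,c')}\big)\ \ge\ 1 .\qquad\square
$$

**Lemma 5.2.** *The outputs satisfy*

$$
\sum_vb_vx_v\le\frac{\beta}{\theta(1-2\gamma)}\sum_ey_e .
$$

*Proof.* Fix $z$ and let $g^t_z:=\sum_Bq^t_z(B)x^t_z(B)$. The sum $\sum_B\beta^{X_z(B)}$ is initially at most $N$. Since $\beta^s\le1+(\beta-1)s$ for $s\in[0,1]$, iteration $t$ multiplies it by at most $1+(\beta-1)g^t_z\le\exp((\beta-1)g^t_z)$. At the end we thus have

$$
\ln\beta\cdot\max_BX_z(B)\le\ln N+(\beta-1)\sum_tg^t_z .
$$

Here $\ln N=\gamma I\ln\beta$ and $\beta-1\le\beta\ln\beta$. As the $g^t_z$ are non-negative, it follows that

$$
\tilde x_z\le\frac\beta{(1-2\gamma)I}\sum_tg^t_z .
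$$

LP duality within each block gives $\sum_z\tilde b_zg^t_z=\sum_{\tilde e}y^t_{\tilde e}$ for every $t$. Therefore

$$
\sum_vb_vx_v=\frac1\theta\sum_z\tilde b_z\tilde x_z\le\frac\beta{\theta(1-2\gamma)}\cdot\frac1I\sum_t\sum_{\tilde e}y^t_{\tilde e}=\frac\beta{\theta(1-2\gamma)}\sum_ey_e .\qquad\square
$$

Executing line 4 by passing messages could take $R$ rounds in every iteration. Instead, each node collects its neighborhood once and simulates all iterations.

**Lemma 5.3.** *The output of a node $v$ depends only on the inputs within $R+\sigma I$ hops of $v$.*

*Proof.* Let $V_t(c)$ be the set of nodes with positive weight in some cell within distance $t$ of $c$ in $\Gamma$. We claim that the solutions of a block $\{c,c'\}$ in iteration $t$ depend only on the inputs of $V_t(c)$.

The edges and the weights $\tilde b_z$ of the block are determined by the inputs of $V_1(c)$, and the first shares are determined by $\Gamma$. This proves the claim for $t=1$. The shares in iteration $t+1$ depend on earlier solutions of blocks containing $c$ or $c'$. By induction, these are determined by the inputs of $V_t(c)\cup V_t(c')\subseteq V_{t+1}(c)$.

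The output of $v$ is computed from blocks containing a cell $c$ with $w_v(c)>0$. For such a cell, (IV) shows that $V_I(c)$ lies within $R+\sigma I$ hops of $v$. □

**Theorem 5.4.** *Suppose that $H$ has an $(R,\sigma,N,\theta)$-sliding cover with $N\ge2$. For every integer $I\ge1$ and every $0<\gamma<1/2$, FMM and FMVC can be approximated deterministically in at most $R+\sigma I$ rounds with ratio*

$$
\frac{N^{1/(\gamma I)}}{\theta\,(1-2\gamma)} .
$$

*Proof.* The running time follows from Lemma 5.3. By Lemma 5.1 and weak duality, $\sum_ey_e\le OPT\le\sum_vb_vx_v$. Lemma 5.2 therefore bounds both ratios. □

**Remark 2:** The two approaches of [13] are the extreme cases. Taking the nodes themselves as cells gives a $(0,1,\Delta+1,1)$-sliding cover and ratio $\mathrm O(\Delta^{4/k})$ in $k$ rounds. If $\Gamma$ has only loops, then $\sigma=0$ and we are averaging over independent clusters. On meshes, the second extreme is already optimal.

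**Lemma 5.5.** *For every integer $k\ge1$, the mesh $M_{h,d}$ has a $(k,0,2,\theta)$-sliding cover with $\theta=\frac12\exp(-2\pi^2d/(k+2)^2)$.*

*Proof.* See Appendix A.1. □

**Theorem 5.6.** *Let $k\ge1$ and $h\ge2k+5$. The best ratio $\alpha$ achievable for FMM or FMVC in $k$ rounds on $M_{h,d}$ satisfies*

$$
\exp\left(\frac d{8(k+2)^2}\right)\ \le\ \alpha\ \le\ 8\exp\left(\frac{2\pi^2d}{(k+2)^2}\right).
$$

*For every sufficiently large constant ratio, the worst-case time complexity of each of FMM, FMVC, MM and MVC on meshes with at most $n$ nodes is $\Theta(\sqrt{\log n/\log\log n})$.*

*Proof.* The lower bounds are Theorem 4.3 and Corollary 4.4. The upper bound on $\alpha$ follows from Lemma 5.5 and Theorem 5.4 with $I=4$ and $\gamma=1/4$, and it holds for every $h$.

After rounding, $\mathrm O(\sqrt d)$ rounds thus give a constant ratio for all four problems. If $h>(\log n)^{1/3}$, then $h^d\le n$ implies $d=\mathrm O(\log n/\log\log n)$. Otherwise the diameter is less than $(\log n)^{1/3}$, and the problems can be solved exactly within that time. □

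## 6 Fast Algorithm for Arbitrary Norms

In a general norm, clusters of diameter much smaller than $d$ may cut too many edges. We therefore use cells with a Gaussian profile and let them slide. Such a cell is hardly changed by a shift that is short in the Euclidean sense. Every edge vector is split into such a short shift, which we ignore, and a vector from a fixed list, along which the cell slides. Two classical results show that a short list suffices.

We write $|\cdot|$ for the Euclidean length, $K$ for the unit ball of $\|\cdot\|$, and $g$ for a standard Gaussian vector in $\mathbb R^d$. Let $W(K):=\mathrm E\max_{s\in K}\langle s,g\rangle$ and $\Lambda:=d\ln(d+1)$. The constants $C,C',C_1,C_2$ are universal.

**(A)** *The $MM^*$-estimate* (Figiel and Tomczak-Jaegermann [9], Pisier; see [19, Chapters 2 and 3]). For every norm on $\mathbb R^d$, there is an invertible linear change of coordinates after which $\mathrm E\|g\|\cdot W(K)\le C_1\Lambda$.

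**(B)** *Sudakov's inequality* (see [16, Chapter 3]). For every $\tau>0$, a subset of $K$ whose points have pairwise Euclidean distance more than $\tau$ has at most $\exp(C_2W(K)^2/\tau^2)$ elements.

**Lemma 6.1.** *Let $H$ be geometric with stretch $\kappa$ in an arbitrary norm on $\mathbb R^d$. For all $r\ge1$, $0<\eta\le1/2$ and $\rho>0$, it has a sliding cover with*

$$
R=\kappa(2r+7),\qquad\sigma=2\kappa,\qquad N=3\exp\left(\frac{C\Lambda^2}{\eta^2\rho^2r^2}\right),\qquad\theta=(1-\eta)\,e^{-\rho-\rho^2/8}.
$$

*Proof.* Choose coordinates as in (A). Rescaling all coordinates by a common factor does not change the product $\mathrm E\|g\|\cdot W(K)$, so we may assume that

$$
\mathrm E\|g\|=\eta r\qquad\text{and}\qquad W(K)\le\frac{C_1\Lambda}{\eta r}.
$$

By Markov's inequality, $P:=\mathrm P[\|g\|\le r]\ge1-\eta\ge1/2$.

*Cells.* Take $\delta>0$ so small that every vector in $[-\delta,\delta]^d$ has norm at most 1 and Euclidean length at most $\rho/2$. The cells are the points $c$ of the lattice $\delta\mathbb Z^d$, and we put $Q_c:=c+[0,\delta)^d$.

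Let $T_0$ be a maximal subset of $K$ with pairwise Euclidean distances more than $\rho/2$. Round its points down to the lattice, and let $T$ consist of the resulting vectors, their negatives, and 0. Every $t\in T$ has $\|t\|\le2$. By maximality of $T_0$, for every $s\in K$ there is a $t\in T$ with $|s-t|\le\rho$. Two cells are neighbors if their difference lies in $T$. By (B), $|T|\le3|T_0|\le N$ for $C=4C_1^2C_2$. This proves (I).

*Node weights.* Let $\varphi$ be the density of $g$. Let $\bar\varphi(\xi):=\varphi(\xi)$ if $\|\xi\|\le r+2$, and $\bar\varphi(\xi):=0$ otherwise. Define

$$
w_v(c):=\int_{Q_c}\bar\varphi(\xi-p(v))\,d\xi .
$$

Property (II) is immediate. If $w_v(c)>0$, then $\|c-p(v)\|\le r+3$. A walk of length $j$ in $\Gamma$ moves by at most $2j$ in norm. In the situation of (IV) we thus have $\|p(u)-p(v)\|\le2r+6+2j$, and (IV) follows from Definition 3.1.

*Edge weights.* For an edge $e=(u,v)$ of $H$, the vector $s:=p(v)-p(u)$ lies in $K$. Choose $t\in T$ by a fixed rule such that $\zeta:=s-t$ has $|\zeta|\le\rho$. Note that $\|\zeta\|\le3$. Set

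$$
\pi_e(c,c+t):=\min\{w_u(c),\,w_v(c+t)\},
$$

and let $\pi_e$ vanish on all other pairs. The first two inequalities of (III) hold by definition. For the third, observe that $w_v(c+t)=\int_{Q_c}\bar\varphi(\xi-p(u)-\zeta)\,d\xi$. The minimum of two integrals is at least the integral of the minimum. Summing over $c$ and translating the variable, we get

$$
\sum_c\pi_e(c,c+t)\ \ge\ \int_{\mathbb R^d}\min\{\bar\varphi(\xi+\zeta/2),\,\bar\varphi(\xi-\zeta/2)\}\,d\xi .
$$

If $\|\xi\|\le r$, both arguments have norm less than $r+2$, and the integrand equals

$$
\varphi(\xi)\exp\big(-|\zeta|^2/8-|\langle\xi,\zeta\rangle|/2\big).
$$

Moreover,

$$
\mathrm E\big[\,|\langle g,\zeta\rangle|\ \big|\ \|g\|\le r\,\big]\le\frac{\mathrm E|\langle g,\zeta\rangle|}{P}\le2\rho .
$$

By Jensen's inequality, the integral over $\|\xi\|\le r$ is therefore at least $P\,e^{-\rho^2/8}\,e^{-\rho}\ge\theta$. □

**Theorem 6.2.** *Let $H$ be geometric with stretch $\kappa$ in an arbitrary norm on $\mathbb R^d$. On every weighted subgraph of $H$, FMM and FMVC can be approximated deterministically*

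1. *with ratio $\exp\big(\mathrm O(1+d\log d/k^{3/2})\big)$ in $\mathrm O(\kappa k)$ rounds, for every integer $k\ge1$;*
2. *with ratio $1+\varepsilon$ in $\mathrm O\big(\kappa\,(d\log d)^{2/3}/\varepsilon^2\big)$ rounds, for every $0<\varepsilon\le1$.*

*The hidden constants are universal.*

*Proof.* We apply Theorem 5.4 to the cover of Lemma 6.1, with an integer $r$ and with $I=r$. The running time is at most $\kappa(4r+7)$, and the ratio $\alpha$ satisfies

$$
\ln\alpha\ \le\ \frac{\ln3}{\gamma r}+\frac{C\Lambda^2}{\gamma\eta^2\rho^2r^3}+\rho+\frac{\rho^2}8+\ln\frac1{(1-\eta)(1-2\gamma)} .
$$

For the first claim, take $r=k$, $\eta=1/2$, $\gamma=1/4$ and $\rho^2=\Lambda/k^{3/2}$. Every term is then $\mathrm O(1+\Lambda/k^{3/2})$.

For the second claim, take $\gamma=\rho=\eta\le1/4$ and $r=\lceil C'\Lambda^{2/3}/\eta^2\rceil$. If $C'$ is large enough, each of the first two terms is at most $\eta$. The remaining terms are $\mathrm O(\eta)$. Choosing $\eta$ to be a small constant multiple of $\varepsilon$ completes the proof. □

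**Corollary 6.3.** *In the setting of Theorem 6.2, a $(2+\varepsilon)$-approximation of MVC can be computed deterministically in $\mathrm O(\kappa(d\log d)^{2/3}/\varepsilon^2)$ rounds. A constant approximation of MM in expectation can be computed in $\mathrm O(\kappa(d\log d)^{2/3})$ rounds.*

*Proof.* Apply the rounding of Section 3. □

For $\ell_1$, the norm in which decompositions are weakest, a different sliding cover does even better.

**Theorem 6.4.** *If $H$ is geometric with stretch $\kappa$ in $\ell_1^d$, then for $0<\varepsilon\le1$, FMM and FMVC can be approximated deterministically with ratio $1+\varepsilon$ in $\mathrm O(\kappa\sqrt{d\log d}/\varepsilon^3)$ rounds.*

*Proof.* See Appendix A.2. □

**Remark 3:** The algorithms of this section do not need to know $H$. The cell graph depends only on the norm and the parameters, and the weights depend only on positions. It suffices that nodes have unique identifiers and know the norm, the stretch and their own position.

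## 7 Conclusions

On meshes, the exponent $1/k^2$ of [13] is the correct one for matching and vertex cover, while general packing LPs are quadratically less local. In every geometric network of constant stretch, sliding covers bring the time for a constant approximation down to $\mathrm O((d\log d)^{2/3})$.

Two questions remain. For the worst norm, the complexity lies between $\Omega(\sqrt d)$ and $\mathrm O((d\log d)^{2/3})$, and we do not know which end is right. The larger question is whether the geometry can be dropped. If every $n$-node graph had a sliding cover with constant $\theta$ and $R+\sigma\log N=\mathrm O(\log^{1-c}n)$ for some $c>0$, Theorem 5.4 would give a polynomial improvement for all networks in the supported model. We have not been able to construct such covers or to rule them out.

## A Appendix

### A.1 Proof of Lemma 5.5

Let $m:=k+2\ge3$. Define $f(j):=\sqrt{2/m}\,\sin(\pi j/m)$ for $j=1,\dots,m-1$, and $f(j):=0$ for all other integers. Then $\sum_jf(j)^2=1$. On the support of $f$ we have $f(j-1)+f(j+1)=2\cos(\pi/m)f(j)$. Multiplying by $f(j)$ and summing gives $\sum_jf(j)f(j+1)=\cos(\pi/m)$.

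The cells are the points of $\mathbb Z^d$, each adjacent only to itself. For a node $v$ and an edge $e=(u,v)$, set

$$
w_v(c):=\prod_{i=1}^df(c_i-v_i)^2,\qquad\pi_e(c,c):=\min\{w_u(c),w_v(c)\}.
$$

Properties (I) and (II) and the first two inequalities of (III) are clear. Two nodes with positive weight in the same cell differ by at most $m-2=k$ in each coordinate, which proves (IV).

For adjacent $u$ and $v$, the sum $\sum_c\sqrt{w_u(c)w_v(c)}$ is a product of $d$ factors, each equal to 1 or $\cos(\pi/m)$. By the Cauchy–Schwarz inequality,

$$
\cos^{2d}(\pi/m)\le\Big(\sum_c\min\{w_u(c),w_v(c)\}\Big)\Big(\sum_c\max\{w_u(c),w_v(c)\}\Big)\le2\sum_c\pi_e(c,c).
$$

On $[0,\pi/3]$ we have $\tan s\le2s$, and hence $\cos s\ge e^{-s^2}$. Therefore $\sum_c\pi_e(c,c)\ge\frac12\exp(-2\pi^2d/m^2)$. □

### A.2 Proof of Theorem 6.4

Let $0<\eta\le1/4$, $r:=\sqrt\Lambda/\eta$ and $\delta:=r/d$. The cells are the points of $\delta\mathbb Z^d$, and two cells are neighbors if their $\ell_1$-distance is at most $1/\eta$. Every neighbor of a cell is reached by at most $1/(\eta\delta)=d/\sqrt\Lambda$ steps along the lattice axes. Hence (I) holds with $N:=(2d+1)^{\lceil d/\sqrt\Lambda\rceil}$, and $\ln N=\mathrm O(\sqrt\Lambda)$.

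Let $\xi$ be uniform in $[0,\delta)^d$, and let $c(v)$ be the point $p(v)+\xi$ rounded down to the lattice. The same $\xi$ is used for all nodes. Define $w_v(c):=\mathrm P[c(v)=c]$. For $e=(u,v)$ and neighboring cells $c,c'$, define $\pi_e(c,c'):=\mathrm P[c(u)=c,\ c(v)=c']$. This gives (II) and the first two inequalities of (III).

In each coordinate, the rounding is monotone in the position and satisfies $\mathrm E[c(v)_i]=p(v)_i$. Consequently,

$$
\mathrm E\|c(u)-c(v)\|_1=\|p(u)-p(v)\|_1\le1
$$

for every edge. By Markov's inequality, (III) holds with $\theta=1-\eta$.

If $w_v(c)>0$, then $\|c-p(v)\|_1\le d\delta=r$. By Definition 3.1, (IV) therefore holds with $R=\kappa(2r+1)$ and $\sigma=\kappa/\eta$.

Finally, apply Theorem 5.4 with $\gamma=\eta$ and $I=\lceil\ln N/\eta^2\rceil$. The ratio is at most $e^\eta/((1-\eta)(1-2\eta))=1+\mathrm O(\eta)$, and the running time is $R+\sigma I=\mathrm O(\kappa\sqrt\Lambda/\eta^3)$. Taking $\eta$ to be a small constant multiple of $\varepsilon$ proves the theorem. □
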